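# One Extension Suffices: Consistency in Post Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short proof is given of the results of Shmulevich and Gabbouj on the consistency problem for the Post classes $F_8^\mu$, $F_7^\mu$, $F_4^\mu$ and $F_3^\mu$. The problem is solvable in polynomial time for each fixed $\mu$, including $\mu=\infty$, and is co-NP-complete when $\mu$ belongs to the input. Up to duality, a single explicit extension serves every $\mu$, with or without monotonicity, and a single reduction gives all the hardness results. The only outside result used is the NP-completeness of satisfiability.

## 1 Introduction

The consistency problem asks whether a prescribed class of Boolean functions contains a member that agrees with given positive and negative examples. In [2], its complexity was determined for many classes, among them the monotone functions. Other natural candidates are the classes closed under superposition, which were classified by Post [6].

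In [7], Shmulevich and Gabbouj studied the Post class $F_8^\mu$, in which any $\mu$ true vectors share a unit coordinate, its monotone part $F_7^\mu$, and their duals. Their main result is polynomial-time solvability for fixed $\mu$. It is accompanied by co-NP-completeness for variable $\mu$ and by polynomial-time solvability for $\mu=\infty$. Recently, ten Cate [3] proved that for every fixed Boolean clone one can decide consistency in polynomial time and even construct a consistent formula over a prescribed basis. For the classes considered here, that proof uses the near-unanimity interpolation of Baker and Pixley [1], with a further reduction when $\mu=\infty$. Since the clone is fixed, the theorem does not cover variable $\mu$.

In this paper, we prove all three results of [7], with two simplifications. First, the correctness of every algorithm follows from a few lines about one function, which depends only on the examples. No basis, recursion, or separate construction for $\mu=\infty$ is needed. The same lines prove sufficiency in the monotone case, a step left unproved in [7]. Second, hardness is obtained in one step from satisfiability, for $F_8^\mu$ and $F_7^\mu$ together. In [7], it is imported from MINIMUM COVER, which is the same question about the complemented vectors, and whose hardness is reached in [5] through 3-satisfiability, three-dimensional matching and exact cover by 3-sets.

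The ingredients are familiar. The tests we apply to the examples are those of [7]. Upward closure is the usual way to build a monotone extension (see [2]), and it is standard in extremal set theory that it preserves intersection properties. The use of clauses $y\vee\neg y$ to force an assignment comes from the folklore reduction of satisfiability to hitting set. The economy lies in how these are combined. For the upper bounds on $F_8^\mu$ taken alone, the argument of [7] is immediate from the definition, and we do not claim to shorten it.

Section 2 fixes the notation. Section 3 introduces the extension by means of a small diagnostic example, and Section 4 gives the proofs.

## 2 Definitions and notation

Let $E^n=\{0,1\}^n$, where $n\ge 1$, and write $u\preceq v$ if $u_i\le v_i$ for every $i$. For $f:E^n\to\{0,1\}$, put $T(f)=f^{-1}(1)$ and $F(f)=f^{-1}(0)$. The function $f$ is *monotone* if $u\preceq v$ implies $f(u)\le f(v)$. A *common unit* of $W\subseteq E^n$ is a coordinate $i$ such that $w_i=1$ for all $w\in W$.

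**Definition 1** *Let $2\le\mu\le\infty$. A set $V\subseteq E^n$ is $\mu$-intersecting if every $W\subseteq V$ with $|W|\le\mu$ has a common unit.*

For finite $\mu$, this says that any $\mu$ members of $V$, repetitions allowed, have a common unit. For $\mu=\infty$, it says that $V$ itself has one. Applied to $V=T(f)$, it is the condition $\langle A^\mu\rangle$ of [7].

A bar denotes the bitwise complement of a vector, or of every vector in a set. The *dual* of $f$ is $f^d(v)=1-f(\overline v)$.

**Definition 2** *The class $F_8^\mu$ consists of the functions $f$ for which $T(f)$ is $\mu$-intersecting, and $F_7^\mu$ consists of its monotone members. The classes $F_4^\mu$ and $F_3^\mu$ consist of the duals of the functions in $F_8^\mu$ and $F_7^\mu$, respectively.*

Since $T(f^d)=\overline{F(f)}$ and duality preserves monotonicity, these are the classes so named in [7].

Let $T,F\subseteq E^n$ be disjoint sets, given as lists. An *extension* of $(T,F)$ is a function $f$ with $T\subseteq T(f)$ and $F\subseteq F(f)$. The problem $\mathrm{EXTENSION}(C)$ is to decide whether the class $C$ contains one. A function $f$ extends $(T,F)$ exactly when $f^d$ extends $(\overline F,\overline T)$. Every result below therefore passes from $F_8^\mu,F_7^\mu$ to $F_4^\mu,F_3^\mu$, with the roles of $T$ and $F$ exchanged.

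## 3 Post classes and a diagnostic example

The application in [7] is breast cancer diagnosis, where $T$ holds the malignant cases, $F$ holds the benign ones, and $\mu$ measures the reliability demanded of a rule. Suppose that three findings are recorded as present or absent, and that
$$T=\{110,\ 101\},\qquad F=\{100\}.$$
The extension exhibited in [7] accepts $T$ and nothing else. It rejects $111$, so it is not monotone and cannot serve for $F_7^\mu$. We use instead the rule that accepts a case if it shows all the findings of some malignant case and is not known to be benign:
$$h(v)=1\iff v\notin F\ \text{ and }\ t\preceq v\text{ for some }t\in T.\tag{1}$$

In the example, $h=x_1\wedge(x_2\vee x_3)$, which belongs to $F_7^\infty$. If $011$ is added to $T$, then $h$ becomes the majority function. This belongs to $F_7^2$, and no extension belongs to $F_8^3$. If $111$ is then added to $F$, no monotone extension remains, but $h$ still belongs to $F_8^2$. At each stage, $h$ lies in every class $F_8^\mu$ or $F_7^\mu$ that the data permit. We show next that this always happens.

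## 4 Extensions in $F_8$, $F_7$, and their duals

Consider two conditions on the examples:

* **(I)** $T$ is $\mu$-intersecting;
* **(II)** no $t\in T$ and $u\in F$ satisfy $t\preceq u$.

**Lemma 3** *Let $2\le\mu\le\infty$. The pair $(T,F)$ has an extension in $F_8^\mu$ if and only if (I) holds, and in $F_7^\mu$ if and only if (I) and (II) hold. In either case, the function $h$ in (1) is such an extension.*

**Proof.** The conditions are necessary, since they are the defining properties of the classes restricted to the examples.

Conversely, $h$ extends $(T,F)$ because $T\cap F=\emptyset$. Given at most $\mu$ vectors of $T(h)$, choose a member of $T$ below each. By (I), the chosen vectors have a common unit, and it is also a common unit of the vectors above them. Hence $h\in F_8^\mu$. If (II) holds as well, the requirement $v\notin F$ in (1) is redundant, so $h$ is monotone. ■

The main result follows at once.

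**Theorem 4** *For each fixed integer $\mu\ge2$, both $\mathrm{EXTENSION}(F_8^\mu)$ and $\mathrm{EXTENSION}(F_7^\mu)$ can be decided in polynomial time.*

**Proof.** Inspecting all $\mu$-tuples from $T$ decides (I) in time $O(\mu n|T|^\mu)$. Inspecting all pairs in $T\times F$ decides (II) in time $O(n|T||F|)$. Apply Lemma 3. ■

Next, let $\mu$ be supplied with the examples. We use Cook's theorem [4], [5]: deciding whether a formula in conjunctive normal form is satisfiable is NP-complete under polynomial-time many-one reductions.

**Theorem 5** *When the input includes an integer $\mu$ with $2\le\mu\le|T|$, both $\mathrm{EXTENSION}(F_8^\mu)$ and $\mathrm{EXTENSION}(F_7^\mu)$ are co-NP-complete. They remain so when $F=\emptyset$.*

**Proof.** A failure of (I) is certified by a subset of $T$, and a failure of (II) by a pair of examples. By Lemma 3, both problems are in co-NP.

Let $\varphi$ be a formula in conjunctive normal form over $y_1,\dots,y_\mu$. Allowing unused variables, we may assume $\mu\ge2$. Append the $\mu$ clauses $y_j\vee\neg y_j$, and let $c_1,\dots,c_n$ be the resulting list of clauses. For each of the $2\mu$ literals $\ell$, define $t^\ell\in E^n$ by
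$$t^\ell_i=0\iff \ell\text{ occurs in }c_i.$$
Let $T$ be the set of these vectors, and let $F=\emptyset$. The construction takes polynomial time. The vectors $t^{y_1},\dots,t^{y_\mu}$ differ on the appended clauses, so $\mu\le|T|$.

By construction, (I) fails exactly when some set of at most $\mu$ literals meets every clause. A set of at most $\mu$ literals meets all the appended clauses exactly when it consists of one literal for each variable, that is, when it is a truth assignment. It then meets all the other clauses exactly when this assignment satisfies $\varphi$. Thus (I) holds if and only if $\varphi$ is unsatisfiable. Since (II) is vacuous, Lemma 3 shows that both problems are co-NP-hard. ■

Finally, let $\mu=\infty$. Condition (I) now asks for a common unit of $T$, which can be sought in time $O(n|T|)$, and (II) is tested as before. Lemma 3 gives the last result.

**Theorem 6** *Both $\mathrm{EXTENSION}(F_8^\infty)$ and $\mathrm{EXTENSION}(F_7^\infty)$ can be decided in polynomial time.*

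## 5 Conclusion

Theorems 4, 5 and 6 recover Theorems 3, 4 and 5 of [7], with the same running times, and duality extends them to $F_4^\mu$ and $F_3^\mu$. All rest on the fact that a common unit survives when vectors are moved upward. The rule (1) can be evaluated in time $O(n(|T|+|F|))$, and it can be written down before the user chooses $\mu$ or decides whether to require monotonicity. A most reliable consistent rule is therefore always easy to produce. The difficulty in Theorem 5 lies in determining how reliable that rule is.

The best-fit version of the problem, proposed in [7] for further study, is classified in [3]. For these classes, it is NP-hard for each fixed finite $\mu\ge2$ and solvable in polynomial time for $\mu=\infty$.
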